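\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPTk}{\mathrm{OPT}_{\mathrm F}^{k}}
\newcommand{\OPTF}{\mathrm{OPT}_{\mathrm F}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\Disc}{\textsc{Discount-\&-Sort}}
\newcommand{\Offer}{\textsc{Prune-\&-Offer}}
\newcommand{\Half}{\textsc{Halve-\&-Sort}}
\newcommand{\Round}{\textsc{Label-\&-Round}}

\title{Budget-Feasible Mechanisms for Two or More Levels of Service:\\
From $2+\sqrt3$ to $5/2$, and Below $2$ for Many Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

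\begin{abstract}
\noindent
In budget-feasible procurement, an auctioneer with a hard budget buys services from agents whose costs are private. We study the model in which each agent offers $k$ levels of service, the valuation is separable concave, and the budget covers all levels of any one agent. Amanatidis, Klumper, Markakis, Sch\"afer and Tsikiridis gave a deterministic truthful $(2+\sqrt3)$-approximation mechanism for this model and asked whether several levels make the problem harder than one. Under the same assumptions, we design deterministic, truthful, budget-feasible, polynomial-time mechanisms with ratio $\min\{5/2,\,2+1/(k-1)\}$ for every $k\ge2$, and with ratio $17/9$ for all sufficiently large $k$. For every $k\ge4$ the problem is therefore strictly easier than for $k=1$, where $1+\sqrt2$ is a lower bound. We also obtain ratio $17/9$ for divisible agents with separable concave valuations, again when each agent is affordable in full. There the earlier ratios were $4+2\sqrt3$ in general and $2$ for linear valuations.
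\end{abstract}

\section{Introduction}

An auctioneer wants to buy services from agents who know their own costs and may misreport them. The goal is to acquire as much value as possible through a truthful mechanism whose total \emph{payment} stays within a budget. Singer~\cite{singer} introduced this problem for agents who are either hired or rejected. We consider two settings in which part of an agent's service can be bought.

\smallskip\noindent\textbf{Agents with Multiple Levels of Service:}
Each agent offers $k$ levels at a private cost per level, and successive levels have non-increasing marginal value. If only one level of each agent is known to be affordable, deterministic mechanisms lose a factor of $k$~\cite{chan}. Amanatidis et al.~\cite{akmst} introduced the \emph{all-in} assumption, under which the budget covers all $k$ levels of any one agent. Their main theorem is a deterministic mechanism with ratio $2+\sqrt3\approx3.73$. They asked whether the guarantee can be brought closer to those known for $k=1$, or whether multiple levels are inherently harder.

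\smallskip\noindent\textbf{Divisible Agents:}
Any fraction of a service can be bought, and each full service is affordable. For linear valuations, Klumper and Sch\"afer~\cite{ks} obtained ratio $(3+\sqrt5)/2$. Amanatidis et al.~\cite{akmst} improved this to $2$ and obtained $4+2\sqrt3\approx7.46$ for concave valuations. Anari et al.~\cite{anari} proved a lower bound of $e/(e-1)\approx1.58$.

\subsection{Our Contributions}

All our mechanisms are deterministic, truthful, individually rational and budget-feasible, and they run in polynomial time. They assume separable concave valuations and that each agent is affordable in full. Their guarantees hold against the fractional optimum. We make no large market assumption: one agent may hold all the value and cost the entire budget.

\begin{itemize}
\item For every $k\ge2$ we obtain ratio $2+1/(k-1)$ (Section~\ref{sec:disc}). An agent with several levels can raise the price of its early levels by withholding its later ones. We offset this by discounting level $j$ by the factor $1-(j-1)/k$, which makes the payments telescope. For $k\ge4$ the ratio is at most $7/3$, below the lower bound of $1+\sqrt2$ for $k=1$~\cite{cgl}. So for these $k$ the answer to the question of~\cite{akmst} is that multiple levels make the problem strictly easier.

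\item For $k=2$ we obtain ratio $5/2$ (Section~\ref{sec:two}). Hence $5/2$ is achievable for every $k\ge2$. These first two mechanisms belong to a natural class in which no mechanism beats $2+1/k$ against the fractional optimum (Proposition~\ref{prop:stable}).

\item By leaving that class, we obtain ratio $17/9\approx1.89$ for all $k$ above an absolute constant (Sections~\ref{sec:half} and~\ref{sec:round}). For $k=1$, even randomized universally truthful mechanisms cannot beat $2$~\cite{cgl}. We have not optimized the threshold on $k$, and the one given by our proof is very large.

\item For divisible agents with concave valuations we obtain ratio $17/9$ (Section~\ref{sec:div}). This also improves the ratio $2$ of~\cite{akmst} for linear valuations.
\end{itemize}
We do not improve the case $k=1$, which is Singer's original model.

\subsection{Further Related Work}

For $k=1$, Singer's deterministic ratio of $5$ was improved to $2+\sqrt2$ by Chen et al.~\cite{cgl} and to $3$ by Gravin et al.~\cite{gravin}. The latter paper also shows that $3$ is optimal for deterministic mechanisms against the fractional optimum. In large markets, Anari et al.~\cite{anari} achieve $e/(e-1)$ with fractional or randomized allocations, and Rubinstein and Zhao~\cite{rz} go beyond the worst case. For indivisible agents and monotone submodular valuations, see the clock auctions of Balkanski et al.~\cite{balkanski} and the recent $3.796$-approximation of Han and Lu~\cite{hanlu}. Neogi et al.~\cite{neogi} study agents with several private costs.

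We build on several earlier ideas. Our greedy rule is a weighted form of the proportional share rule~\cite{singer,cgl}. The mechanism for two levels follows the scheme of Gravin et al.~\cite{gravin}, in which pruning is followed by adaptive posted prices. The prices in Section~\ref{sec:half} are a discrete version of the logarithmic rule of~\cite{anari}, with a correction for large agents. Hat-guessing was used to derandomize auctions by Aggarwal et al.~\cite{aggarwal}, and the parity rule in Lemma~\ref{lem:labels} is the folklore solution of a hat puzzle.

\section{Model and Preliminaries}

\subsection{\texorpdfstring{$k$}{k}-Level Model}

There is a set $N=\{1,\dots,n\}$ of agents, and we scale the budget to $1$. Agent $i$ has a private cost $c_i$ per level. By the all-in assumption, true and declared costs lie in $[0,1/k]$. The auctioneer has a public concave function $v_i:\{0,\dots,k\}\to\mathbb R_{\ge0}$ with $v_i(0)=0$ and marginal values $m_i(j)=v_i(j)-v_i(j-1)$. An allocation $\xx\in\{0,\dots,k\}^n$ has value $v(\xx)=\sum_i v_i(x_i)$.

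Our mechanisms ignore levels whose marginal value is not positive. We may therefore assume that each $v_i$ is non-decreasing and that $m_i(1)>0$. We extend $v_i$ to $[0,k]$ by linear interpolation.

An agent who sells $x_i$ levels for a payment $p_i$ has utility $p_i-c_ix_i$. A mechanism is \emph{truthful} if declaring the true cost always maximizes this utility. It is \emph{individually rational} if doing so gives non-negative utility, and \emph{budget-feasible} if always $\sum_ip_i\le1$. An allocation rule is \emph{monotone} if each $x_i(z,\cc_{-i})$ is non-increasing in $z$. For $j\le x_i(\cc)$, the \emph{critical payment} for level $j$ is
\[
p_{ij}=\sup\{z\le1/k: x_i(z,\cc_{-i})\ge j\}.
\]

\begin{theorem}[\cite{myerson,archer}]\label{thm:myerson}
A monotone allocation rule with payments $p_i=\sum_{j\le x_i}p_{ij}$ is truthful and individually rational.
\end{theorem}

We always use these payments. Our benchmark is
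\[
\OPTk=\max\Big\{\sum_iv_i(y_i):\ \sum_ic_iy_i\le1,\ \mathbf y\in[0,k]^n\Big\},
\]
which is at least the integral optimum. A mechanism has \emph{ratio} $\rho$ if always $\OPTk\le\rho\,v(\xx)$. For every $\lambda\ge0$, weak duality gives
\begin{equation}\label{eq:dual}
\OPTk\le\lambda+\sum_i\max_{0\le y\le k}\big(v_i(y)-\lambda c_iy\big).
\end{equation}

\subsection{Divisible Agent Model}

Here agent $i$ has cost $\bar c_i\in[0,1]$ for its full service. A fraction $y\in[0,1]$ costs $\bar c_iy$ and has value $\bar v_i(y)$. The function $\bar v_i$ is public, concave and non-decreasing, satisfies $\bar v_i(0)=0$, and is accessed by value queries. The benchmark $\OPTF$ is the largest value of an allocation in $[0,1]^n$ of cost at most $1$.

\subsection{A Weighted Greedy Rule}

Give each level $(i,j)$ a public \emph{weight} $\omega_{ij}>0$ and a \emph{score}
\[
e_{ij}(c_i)=\max\{f_{ij},\,a_{ij}/c_i\}.
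\]
Here $f_{ij}\ge0$ and $a_{ij}>0$ are public and non-increasing in $j$, and $a_{ij}/0=\infty$. Sort the levels by non-increasing score, breaking ties lexicographically. The \emph{greedy rule} buys a level if its score is at least the total weight of the levels up to and including it. The bought levels form a prefix of this order, so they define an allocation $\xx$. We write
\[
w_i(j)=\sum_{l\le j}\omega_{il},\qquad W=\sum_iw_i(x_i),\qquad Q_i=W-w_i(x_i).
\]

\begin{lemma}\label{lem:greedy}
The greedy rule has the following properties.
\begin{enumerate}
\item[(i)] It is monotone, and its critical payments can be computed in polynomial time.
\item[(ii)] Let $j\le x_i(\cc)$. If $(i,j)$ is bought at $(z,\cc_{-i})$, then $e_{ij}(z)\ge Q_i+w_i(j)$, where $Q_i$ refers to the outcome at $\cc$.
\item[(iii)] If the first level not bought has score $\lambda$ and weight $\omega$, then $\lambda<W+\omega$. Moreover, $\lambda c_i\ge a_{ij}$ for every level $(i,j)$ not bought.
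\end{enumerate}
\end{lemma}

\begin{proof}
(i) Level $(i,j)$ is bought at declaration $z$ exactly when $e_{ij}(z)$ is at least $w_i(j)$ plus the weight of the other agents' levels that precede it. Lowering $z$ cannot decrease the first quantity or increase the second. The condition can change only where $a_{ij}/z$ equals a score of another agent, or equals $w_i(j)$ plus the weight of a prefix of the other agents' levels. This leaves $O(nk)$ candidates for $p_{ij}$, including $1/k$.

(ii) Let $S$ be the set of other agents' levels bought at $\cc$. It has weight $Q_i$, and each of its members has score at least $W$. If all of $S$ precedes $(i,j)$ at $(z,\cc_{-i})$, the claim follows from the buying condition. Otherwise $(i,j)$ precedes a member of $S$, and so $e_{ij}(z)\ge W\ge Q_i+w_i(j)$.

(iii) The first level not bought violates the buying condition, and all later scores are at most $\lambda$.
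\end{proof}

\section{Budget-Feasible Mechanisms for Multiple Levels of Service}

This section proves our main result.

\begin{theorem}\label{thm:main}
The $k$-level model with separable concave valuations and the all-in assumption admits deterministic, truthful, individually rational, budget-feasible mechanisms that run in polynomial time and have the following ratios against $\OPTk$:
\begin{enumerate}
\item[(a)] $2+\frac1{k-1}$, for every $k\ge2$;
\item[(b)] $\frac52$, for $k=2$;
\item[(c)] $\frac{17}9$, for every $k\ge k_0$, where $k_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\subsection{A Discounted Greedy Mechanism}\label{sec:disc}

Under the all-in assumption, paying for the first $j-1$ levels of an agent leaves at least $1-(j-1)/k$ of the budget. We discount level $j$ by this factor. We also put a floor under each score, so that the level at which the rule stops has small value.

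\begin{mechanism}[\Disc]
Run the greedy rule with
\[
\omega_{ij}=m_i(j),\qquad a_{ij}=\Big(1-\frac{j-1}k\Big)m_i(j),\qquad f_{ij}=\frac{k\,v_i(j)}j .
\]
\end{mechanism}

By concavity, $a_{ij}$ and $f_{ij}$ are non-increasing in $j$. Here $w_i=v_i$ and $W=v(\xx)$. Also $W>0$, because the first level in the order is always bought. Theorem~\ref{thm:main}(a) follows from Lemma~\ref{lem:greedy}(i) and the next two lemmata.

\begin{lemma}
For $k\ge2$, \Disc{} has ratio $2+1/(k-1)$.
\end{lemma}

\begin{proof}
If every level is bought, there is nothing to prove. Otherwise let the first level not bought have score $\lambda$ and marginal value $\omega$. The floor and concavity give $\lambda\ge k\omega$. By Lemma~\ref{lem:greedy}(iii), $\lambda<W+\lambda/k$, so $\lambda<\frac k{k-1}W$.

Fix an agent $i$ and put $x=x_i$. We claim that $v_i(y)-\lambda c_iy\le v_i(x)$ for all $y\in[0,k]$. This is clear for $y\le x$. For $y>x$, let $m=m_i(x+1)$. Then $\lambda c_i\ge(1-x/k)m$ by Lemma~\ref{lem:greedy}(iii), or trivially if $m=0$. Hence
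\[
v_i(y)-\lambda c_iy\le v_i(x)+(y-x)m-\Big(1-\frac xk\Big)my
=v_i(x)-xm\Big(1-\frac yk\Big)\le v_i(x).
\]
Now \eqref{eq:dual} gives $\OPTk\le\lambda+W\le(2+\frac1{k-1})W$.
\end{proof}

\begin{lemma}
\Disc{} is budget-feasible.
\end{lemma}

\begin{proof}
Fix $i$, write $Q=Q_i$, and let $P_j=p_{i1}+\dots+p_{ij}$. Note that $P_j\le j/k$. We show that
\begin{equation}\label{eq:tele}
P_j\le\frac{v_i(j)}{Q+v_i(j)}\qquad\text{for }1\le j\le x_i .
\end{equation}
This is trivial if $Q=0$. Otherwise we use induction, starting from $P_0=0$.

\smallskip\noindent\underline{Case 1:} $f_{ij}\ge Q+v_i(j)$. Then $j/k\le v_i(j)/(Q+v_i(j))$, and \eqref{eq:tele} follows.

\smallskip\noindent\underline{Case 2:} $f_{ij}<Q+v_i(j)$. By Lemma~\ref{lem:greedy}(ii),
\[
p_{ij}\le\frac{a_{ij}}{Q+v_i(j)}\le(1-P_{j-1})\frac{m_i(j)}{Q+v_i(j)} .
\]
Together with the induction hypothesis, this gives
\[
1-P_j\ge(1-P_{j-1})\,\frac{Q+v_i(j-1)}{Q+v_i(j)}\ge\frac Q{Q+v_i(j)} .
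\]

Taking $j=x_i$ in \eqref{eq:tele} yields $p_i\le v_i(x_i)/W$. These bounds sum to $1$.
\end{proof}

\begin{remark}
Suppose agent $i$ offers $k_i\ge2$ levels and $c_i\le1/k_i$. If we use $k_i$ in its scores, the same proofs give ratio $2+1/(\min_ik_i-1)$.
\end{remark}

\subsection{An Improved Mechanism for Two Levels}\label{sec:two}

Let $k=2$. Write $a_i=m_i(1)$, $b_i=m_i(2)$ and $v(A)=\sum_{i\in A}(a_i+b_i)$. We assume $n\ge2$, since a single agent can be hired in full. The mechanism first removes inefficient agents and then makes offers for individual levels. An offer $t$ to agent $i$ is accepted if $c_i\le t$. A level that receives no offer, such as a level of value zero, is treated as rejecting the offer $0$.

\begin{mechanism}[\Offer]
Start with $A=N$ and $\lambda=0$. Repeat the following while $v(A)-\max_{i\in A}(a_i+b_i)>2\lambda/3$. If some $i\in A$ has $a_i\le\lambda c_i$, remove the first such agent. Otherwise raise $\lambda$ until there is such an agent or the loop condition fails.

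At the end $\lambda>0$. Divide all values by $\lambda$. Let $i^*$ be the first agent in $A$ that maximizes $a_i+b_i$, and put
\[
a=a_{i^*},\quad b=b_{i^*},\quad D=v(A\setminus\{i^*\}),\quad
\mu=\max_{i\in A\setminus\{i^*\}}a_i,\quad
p=\min\{\tfrac12,a\},\quad p'=\min\{\tfrac12,\mu\},
\]
where $\mu=0$ if $A=\{i^*\}$. Apply the first of the following cases that holds.
\begin{enumerate}
\item If $v(A)\le4/5$, offer each $i\in A$ the price $\min\{\frac12,a_i\}$ for its first level and $\min\{\frac12,a_i,\frac32b_i\}$ for its second.
\item If $\mu>a/2+b$ and $p+p'+b/2>1$, offer $i^*$ the prices $p$ and $t=1-p-p'$ for its two levels. Take the first agent of $A\setminus\{i^*\}$ with $a_i=\mu$ and offer it $p'$ for its first level.
\item Otherwise, offer $i^*$ the prices $p$ and $t=\min\{\frac12,\,b,\,\max\{b/2,1-p-D\}\}$. Then list the levels of $A\setminus\{i^*\}$ by non-increasing marginal value, breaking ties lexicographically. In this order, offer a level of value $m$ the minimum of $\frac12$, $m$ and the remaining budget.
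\end{enumerate}
\end{mechanism}

The loop has $O(n)$ iterations, so the running time is polynomial. It maintains $v(A)\ge2\lambda/3$, and it never raises $\lambda$ beyond $a_i/c_i$ for an agent in $A$. After rescaling we therefore have
\begin{equation}\label{eq:pruned}
D\le\tfrac23\le v(A),\qquad c_i\le\min\{\tfrac12,a_i\}\ \ (i\in A),\qquad c_i\ge a_i\ \ (i\notin A).
\end{equation}
Theorem~\ref{thm:main}(b) follows from the next two lemmata.

\begin{lemma}
\Offer{} is monotone and budget-feasible, and its critical payments are the accepted offers.
\end{lemma}

\begin{proof}
Fix $\cc_{-i}$. Two runs of the loop with different declarations of $i$ agree until one of them removes $i$. So all declarations with which $i$ survives give the same pair $(A,\lambda)$. If there is such a declaration, then in rescaled values $i$ survives with every declaration below $a_i$ and with none above $a_i$.

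Given $(A,\lambda)$, the first offer to $i$ is independent of its declaration and is at most $\min\{\frac12,a_i\}$. The second offer is the same for all declarations that accept the first. It also never exceeds the first. In Case 2 this is because $t<b/2\le a$, and $t\le\frac12$ when $p=\frac12$. Thus the rule is monotone and the critical payments are the accepted offers.

In Case 1, the bound $\min\{a_i,\frac32b_i\}\le\frac15a_i+\frac65b_i$ shows that the offers sum to at most $\frac65v(A)<1$. Cases 2 and 3 respect the budget by construction.
\end{proof}

\begin{lemma}
\Offer{} has ratio $5/2$.
\end{lemma}

\begin{proof}
Write $z_+=\max\{z,0\}$. Give a level of value $m$ owned by $i\in A$ the \emph{credit} $\frac52m-(m-c_i)_+$ if it is sold, and $-(m-c_i)_+$ otherwise. By \eqref{eq:pruned} and \eqref{eq:dual} with $\lambda=1$, it suffices to show that the total credit $\Gamma$ is at least $1$.

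A sold level has credit at least $\frac32m$. A level that rejects an offer $t$ has credit at least $-(m-t)_+$. A sold first level has credit exactly $\frac32a_i+c_i$. So an agent who sells its first level and rejects $t$ for its second has total credit at least
\begin{equation}\label{eq:credit}
\tfrac32a_i+t-(b_i-t)_+ .
\end{equation}

\noindent\underline{Case 1.} All first levels are sold, and a rejected second offer must equal $\frac32b_i$. By \eqref{eq:credit}, each agent has credit at least $\frac32(a_i+b_i)$. Hence $\Gamma\ge\frac32v(A)\ge1$.

\smallskip\noindent\underline{Case 2.} Agent $i^*$ has credit at least $\frac32a+2t-b$. The others together have at least $\frac32\mu-(D-\mu)$. Since $\mu-b>a/2$ and $p+t+p'=1$,
\[
\Gamma\ge2a+2t+\tfrac32\mu-D\ge2-\tfrac12p'-\tfrac23>1 .
\]

\noindent\underline{Case 3.} Call a listed level of value $m$ \emph{short} if it rejects an offer below $\min\{\frac12,m\}$. Such an offer equals the budget remaining at that time. Every other listed level is sold or rejects the offer $m$, so its credit is non-negative.

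Suppose first that no level is short. Then each $i\in A\setminus\{i^*\}$ sells its first level and has credit at least $\frac32a_i+b_i\ge\frac54(a_i+b_i)$. If $i^*$ sells both levels or $t=b$, the same bound holds for $i^*$, and $\Gamma\ge\frac54v(A)>1$. Otherwise $i^*$ rejects $t<\min\{\frac12,b\}$, so $t=\max\{b/2,1-p-D\}$. Then
\[
\Gamma\ge\tfrac32a+2t-b+D=(a+t+D)+(a/2+t-b)\ge1 .
\]

Now suppose that some level is short. Then $p+t+D>1$, which forces $t=\min\{\frac12,b/2\}$. Let $\tau\in\{0,t\}$ be the amount paid for the second level of $i^*$. If that level is rejected, then $t=b/2$ and \eqref{eq:credit} equals $\frac32a$. If it is sold, its credit is at least $\frac32b\ge3\tau$. In both cases $i^*$ has credit at least $\frac32p+3\tau$. Let $s$ be the amount paid to the other agents and let $r=1-p-\tau-s$. The sold listed levels have total value at least $s$. There are three possibilities.

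\begin{itemize}
\item \emph{At least two levels are short.} Each rejected an offer of at least $r$, and their total value is at most $D-s$. So
\[
\Gamma\ge\tfrac32p+3\tau+\tfrac32s+2r-(D-s)\ge2-\tfrac12p-D>1 .
\]
\item \emph{Exactly one level is short, and it is not first in the list.} Its value satisfies $m\le D/2\le\frac13$. It rejected an offer $t'<m$ after $1-t'$ had been spent. So
\[
\Gamma\ge\tfrac32(1-t')+t'-m\ge\tfrac32(1-m)\ge1 .
\]
\item \emph{Only the first listed level is short.} It has value $\mu$ and rejected $1-p-\tau<p'$. Hence $\tau>0$ and $p+p'+b/2>1$. Since Case 2 does not apply, $\mu\le a/2+b$. So
\[
\Gamma\ge\tfrac32(a+b)+(1-p-\tau)-\mu\ge1+a/2+b-\mu\ge1 .\qedhere
\]
\end{itemize}
\end{proof}

Call a mechanism \emph{stable} if it buys only levels of positive marginal value, and an agent who sells all such levels cannot change the allocation by lowering its declaration. Both mechanisms above are stable. In \Disc{} such an agent's levels only move forward within the bought prefix. In \Offer{} the whole run is unchanged. The next bound adapts an argument of Gravin et al.~\cite{gravin} for $k=1$.

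\begin{proposition}\label{prop:stable}
Every deterministic, individually rational, budget-feasible, stable mechanism for the $k$-level model has ratio at least $2+1/k$ against $\OPTk$.
\end{proposition}

\begin{proof}
Take $2k+1$ agents with $v_i(j)=1$ for all $j\ge1$ and cost $\frac1{k+1}+\delta$, where $\delta>0$ is small. The number $s$ of winners is at most $k$, and $s\ge1$ if the ratio is finite. Lower the winners' costs to $\delta$, one at a time. The allocation is unchanged, while $\OPTk$ tends to $s+k+1$ as $\delta\to0$. The ratio is thus at least $1+(k+1)/s\ge2+1/k$.
\end{proof}

\subsection{Going Below 2 with Half-Levels}\label{sec:half}

To prove part (c), we first allow the auctioneer to buy half a level. The two halves of a level can then have different prices. Section~\ref{sec:round} restores integrality.

Let $K=2k\ge8$, and split each level into two \emph{steps}. A step of agent $i$ costs $\tilde c_i=c_i/2\le1/K$, and $y$ steps have value $\tilde v_i(y)=v_i(y/2)$. This is an instance of the $K$-level model with the same fractional optimum. Let $\tilde m_i(h)$ denote its marginal values, with $\tilde m_i(K+1)=0$. By concavity,
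\begin{equation}\label{eq:decomp}
\tilde v_i(y)=\sum_{M\in\{2,4,\dots,K\}}\mu_{iM}\min\{y,M\},
\qquad\mu_{iM}=\tilde m_i(M)-\tilde m_i(M+1)\ge0 .
\end{equation}
We design prices for each function $\min\{y,M\}$ and add them up. The weight of step $h$ will be its price coefficient times a factor $g_h\ge1$, which covers the effect of a large agent on its own prices. Define
\[
G(z)=\frac{2z}{2-z}\quad(0\le z\le1),\qquad
g_h=K\Big(G\big(\tfrac hK\big)-G\big(\tfrac{h-1}K\big)\Big).
\]
We have $G'=(1+G/2)^2$. So $G$ is convex and $1\le g_1\le\dots\le g_K\le4$. For $M\in\{2,4,\dots,K\}$, let
\[
\sigma_M=\frac1M\sum_{l=1}^M\prod_{h=1}^l\Big(1+\frac{g_h}M\Big)^{-1},
\qquad\text{and let}\qquad\rho_K=\max_M\frac1{\sigma_M}\ge1 .
\]
Set $\alpha^M_h=0$ for $h>M$, and
\begin{equation}\label{eq:rec}
\alpha^M_h=\frac{\rho_K+M\alpha^M_{h+1}}{M+g_h}\quad(h=M,\dots,1),
\qquad\qquad\bar a_{ih}=\sum_M\mu_{iM}\alpha^M_h .
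\end{equation}

\begin{mechanism}[\Half, with a fixed rational parameter $\varepsilon\in(0,\frac12)$]
Let $a_{ih}$ be $\bar a_{ih}$ rounded up to an integer power of $1+\varepsilon$, leaving zero unchanged. Run the greedy rule on the steps of positive value, with weights $\omega_{ih}=g_ha_{ih}$ and scores $a_{ih}/\tilde c_i$.
\end{mechanism}

\begin{lemma}\label{lem:coef}
The coefficients have the following properties.
\begin{enumerate}
\item[(i)] $a_{ih}$ is non-increasing in $h$, and it is positive exactly when $\tilde m_i(h)$ is.
\item[(ii)] For all $x\in\{0,\dots,K\}$,
\[
\max_{0\le y\le K}\big(\tilde v_i(y)-a_{i,x+1}\,y\big)+w_i(x)\le(1+\varepsilon)\rho_K\,\tilde v_i(x).
\]
\item[(iii)] $\limsup_{K\to\infty}\rho_K<17/9$.
\item[(iv)] If $\rho_K\le2$, then $\tilde m_i(h)/(8h)\le a_{ih}\le4\tilde m_i(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $M$ and write $\alpha_h=\alpha^M_h$ and $\rho=\rho_K$.

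(i) For $h\le M$, $\alpha_h$ is a weighted average of $\rho/g_h$ and $\alpha_{h+1}$. Since $g_h$ is non-decreasing, backward induction gives $\alpha_{h+1}\le\alpha_h\le\rho/g_h$ and $\alpha_h>0$. The claim follows because $\tilde m_i(h)=\sum_{M\ge h}\mu_{iM}$.

(ii) Unrolling \eqref{eq:rec} gives $\alpha_1=\rho\sigma_M\ge1$. The recursion also says that $g_h\alpha_h=\rho-M(\alpha_h-\alpha_{h+1})$ for $h\le M$. Summing over $h$, we get for every $x\le K$
\[
\sum_{h\le x}g_h\alpha_h=\rho\min\{x,M\}-M(\alpha_1-\alpha_{x+1})
\le\rho\min\{x,M\}-M(1-\alpha_{x+1})_+ .
\]
For all $y\ge0$ we have $\min\{y,M\}-\alpha_{x+1}y\le M(1-\alpha_{x+1})_+$. Add these two inequalities, multiply by $\mu_{iM}$ and sum over $M$. By \eqref{eq:decomp},
\[
\max_y\big(\tilde v_i(y)-\bar a_{i,x+1}y\big)+\sum_{h\le x}g_h\bar a_{ih}\le\rho\,\tilde v_i(x).
\]
Both terms on the left are non-negative. Rounding up does not increase the first, and multiplies the second by at most $1+\varepsilon$.

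(iii) Suppose $M\le\sqrt K$. Then $g_h\le\gamma:=G'(K^{-1/2})$ for $h\le M$, and $\gamma\to1$ as $K\to\infty$. Since $M\ge2$,
\[
\sigma_M\ge\frac{1-(1+\gamma/M)^{-M}}\gamma\ge\frac5{9\gamma}.
\]
Now suppose $M>\sqrt K$. For $l\le M$, convexity gives $\sum_{h\le l}g_h/M=\frac KMG(l/K)\le G(l/M)$. Hence
\[
\sigma_M\ge\frac1M\sum_{l=1}^Me^{-G(l/M)}\ge\int_0^1e^{-G(z)}\,dz-K^{-1/2}.
\]
The function $e^{-G}$ is convex, because $G''=(1+G/2)^3\le(G')^2$. So the midpoint rule is a lower bound:
\[
\int_0^1e^{-G(z)}\,dz\ge\frac{e^{-2/15}+e^{-6/13}+e^{-10/11}+e^{-14/9}}4
>\frac{0.875+0.630+0.402+0.211}4>\frac9{17}.
\]
As also $5/9>9/17$, the claim follows.

(iv) Let $h\le M$. From (i), $\alpha_h\le\rho\le2$. If $M\ge4h$, then $\alpha_h\ge\alpha_1-h\rho/M\ge\frac12$. Otherwise $\alpha_h\ge\alpha_M\ge1/(M+4)\ge1/(8h)$. Multiply by $\mu_{iM}$, sum over $M\ge h$, and round up.
\end{proof}

From now on, $\xx$ is the step allocation of \Half{} and $V=\sum_i\tilde v_i(x_i)$ is its value. Every step has score at least $Ka_{ih}\ge\frac K4\omega_{ih}$. So the first step in the order is bought and $W>0$.

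\begin{lemma}\label{lem:halfratio}
We have $W\le(1+\varepsilon)\rho_KV$ and $\OPTk\le\frac{(1+\varepsilon)\rho_K}{1-4/K}\,V$. Every step with $a_{ih}>2W/K$ is bought.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:coef}(ii). The others are trivial if all steps are bought. Otherwise let $\lambda$ be the score of the first step not bought. Its weight is at most $4\lambda/K$, so Lemma~\ref{lem:greedy}(iii) gives $\lambda<W/(1-4/K)\le2W$. This proves the last claim. Moreover $\lambda\tilde c_i\ge a_{i,x_i+1}$ for all $i$. By \eqref{eq:dual} and Lemma~\ref{lem:coef}(ii),
\[
\OPTk\le\lambda+(1+\varepsilon)\rho_KV-W
\le(1+\varepsilon)\rho_KV+\frac{4/K}{1-4/K}\,W
\le\frac{(1+\varepsilon)\rho_K}{1-4/K}\,V.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:greedy}(ii), the critical payment for a bought step $(i,h)$ is at most
\[
t_{ih}=\min\Big\{\frac1K,\ \frac{a_{ih}}{Q_i+w_i(h)}\Big\}.
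\]
The function $G$ was chosen to make the following lemma hold.

\begin{lemma}\label{lem:halfbudget}
For every agent $i$, $\sum_{h\le x_i}t_{ih}\le w_i(x_i)/W$. In particular, \Half{} is budget-feasible.
\end{lemma}

\begin{proof}
Write $Q=Q_i$, $X=x_i/K$ and $P=\sum_{h\le x_i}t_{ih}$. We may assume $Q>0$ and $X>0$, as the claim is otherwise trivial. Define
\[
A(z)=Ka_{ih}\ \text{ for }z\in\big(\tfrac{h-1}K,\tfrac hK\big],\qquad
u(z)=Q+\int_0^zA(s)G'(s)\,ds .
\]
Then $u$ is increasing on $[0,X]$ and $u(h/K)=Q+w_i(h)$. Hence $P\le\int_0^X\min\{1,A/u\}\,dz$. We must show that $P+Q/u(X)\le1$.

Since $A$ is non-increasing and $u$ is continuous and increasing, there is a point $y\in[0,X]$ with $A\ge u(y)$ on $(0,y)$ and $A\le u(y)$ on $(y,X]$. Scale $A$, $Q$ and $u$ by a common factor so that $u(y)=1$. Put $\beta=1+G(y)$ and $U=u(X)$. Then
\[
y=\frac{2(\beta-1)}{\beta+1},\qquad Q\le1-G(y)=2-\beta,\qquad
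u(z)\le2-\beta+G(z)\quad(y\le z\le X).
\]
The last bound gives $U\le4-\beta$. It also gives $G'(z)=(2+G(z))^2/4\ge(u(z)+\beta)^2/4$ on $[y,X]$. Substituting $du=AG'\,dz$ on that interval, we obtain
\begin{align*}
P+\frac QU-1
&\le\frac{2(\beta-1)}{\beta+1}+\int_1^U\frac{4\,du}{u(u+\beta)^2}+\frac{2-\beta}U-1\\
&=\frac1\beta\bigg[(\beta-1)^2\Big(\frac1{\beta+1}-\frac1U\Big)
-\int_1^U\frac{(u-\beta)^2}{u^2(u+\beta)^2}\,du\bigg].
\end{align*}
The equality uses $4\beta u=(u+\beta)^2-(u-\beta)^2$.

If $U\le\beta+1$, the bracket is non-positive. Otherwise let $d=U-\beta-1>0$. From $U\le4-\beta$ we get $0\le\beta-1\le(1-d)/2$, and so $d\le1$. Since $U/(\beta+1)\le1+d/2$, the first term in the bracket is at most $d(1-d)^2(2+d)/(8U^2)$. Restricting the integral to $[\beta,U]$ and using $u+\beta\le4$ shows that it is at least $(1+d)^3/(48U^2)$. It remains to check that
\[
(1+d)^3-6d(1-d)^2(2+d)=\big(1-\tfrac92d\big)^2+d^2\big(\tfrac34+d-6d^2\big)
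\]
is non-negative on $[0,1]$. For $d\le3/7$ both terms on the right are non-negative. For $d\ge3/7$ the first is at least $(13/6)^2d^2$ and the second is at least $-\frac{17}4d^2$, and $(13/6)^2>17/4$.
\end{proof}

\subsection{Deterministic Rounding}\label{sec:round}

We could round by tossing a fair coin for each level, to decide which of its two steps it follows. We replace these coins by labels that agents cannot influence for themselves and that are balanced on every cost profile.

\begin{lemma}\label{lem:labels}
For every fixed set $C$ of agents, there are polynomial-time computable labels $\xi_i\in\{0,1\}$, $i\in C$, with two properties. The label $\xi_i$ does not depend on $c_i$. The labels alternate when $C$ is sorted by declared cost, with ties broken by index.
\end{lemma}

\begin{proof}
Let $s_i$ and $r_i$ be the positions of $i$ in $C$ in index order and in cost order. Let $I(S)$ count the pairs in $S$ on which the two orders disagree. Put
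\[
\xi_i=\big(s_i+I(C\setminus\{i\})\big)\bmod2,
\]
which does not depend on $c_i$. If $q$ agents precede $i$ in both orders, then
\[
I(C)-I(C\setminus\{i\})=(s_i-1-q)+(r_i-1-q).
\]
Hence $\xi_i\equiv I(C)+r_i\pmod2$.
\end{proof}

\begin{mechanism}[\Round, with parameter $\varepsilon$]
Let $J=\lceil1/\varepsilon\rceil$, and assume $k\ge J$. For each level $j\le J$, divide the agents with $m_i(j)>0$ into \emph{classes} according to the triple
\[
(a_{i,2j-1},\ a_{i,2j},\ \hat m_{ij}),
\]
where $\hat m_{ij}$ is $m_i(j)/2$ rounded down to an integer power of $1+\varepsilon$. Obtain labels $\xi_{ij}$ by applying Lemma~\ref{lem:labels} to each class, and set all other labels $\xi_{ij}$ to $0$. Buy level $j$ of agent $i$ if and only if \Half{} buys step $(i,2j-\xi_{ij})$.
\end{mechanism}

The index $2j-\xi_{ij}$ increases with $j$, so this defines a valid allocation. The classes are public, so no label of $i$ depends on $c_i$. The rule is therefore monotone, and the critical payment for a level is twice that for the step it follows.

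\begin{lemma}\label{lem:round}
Fix $\varepsilon\in(0,\frac12)$. For all $k$ above a threshold that depends only on $\varepsilon$, \Round{} obtains value at least $(1-2\varepsilon)V$ and pays at most $1+2\varepsilon$.
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\varepsilon$. By Lemma~\ref{lem:coef}(iii) we may assume $\rho_K\le2$.

Call a class of level $j$ \emph{low} if its members have $a_{i,2j}\le2W/K$. By Lemma~\ref{lem:coef}(iv), the three entries of a triple are within a constant factor of one another. All of them are powers of $1+\varepsilon$. So each value of the middle entry occurs in $O(1)$ classes, and summing a geometric series gives
\begin{equation}\label{eq:classes}
\sum_{j\le J}\ \sum_{\text{low classes of level }j}(\text{sum of the three entries})=O(W/k).
\end{equation}
In a class that is not low, both steps of every member are bought, by Lemma~\ref{lem:halfratio}. In any class of level $j$, and for each $h\in\{2j-1,2j\}$, the members have the same coefficient $a_{ih}$. So those who sell step $h$ form a prefix of the cost order.

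\smallskip\noindent\emph{Value.}
Only agents with odd $x_i=2j-1$ are affected by the rounding. If $j>J$, the agent loses the least valuable of more than $2J$ steps, which is worth at most $\varepsilon\tilde v_i(x_i)$.

Now consider a class of level $j\le J$ with third entry $\hat m$. Its members with $x_i=2j-1$ form an interval of the cost order, which is empty unless the class is low. Since the labels alternate, the number $n_0$ of members rounded down exceeds the number rounded up by at most one. Each of the former loses at most $(1+\varepsilon)\hat m$, and each of the latter gains at least $\hat m$. The net loss is thus at most $\hat m+\varepsilon n_0\hat m$. Each of the $n_0$ agents has $\tilde v_i(x_i)\ge\hat m$.

An agent is rounded at no more than one level. By \eqref{eq:classes} and $W=O(V)$, the total loss is at most $\varepsilon V+O(V/k)$.

\smallskip\noindent\emph{Payments.}
Let $T_1$ and $T_2$ be the sums of $t_{ih}$ over the bought steps with $h\le2J$ and with $h>2J$, respectively. By Lemma~\ref{lem:halfbudget}, $T_1+T_2\le1$. A bought level $j>J$ is paid at most $2t_{i,2j}\le t_{i,2j-1}+t_{i,2j}$, so these levels receive at most $T_2$ in total.

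For the remaining levels, put $\pi_{ih}=\min\{1/K,a_{ih}/W\}$. For bought steps, $\pi_{ih}\le t_{ih}$. Let $\Pi$ be the sum of $2\pi_{i,2j-\xi_{ij}}$ over all bought levels with $j\le J$. We compare $\Pi$ with the sum of $\pi_{ih}$ over the bought steps with $h\le2J$. Within a class $C$ of level $j$, the numbers $\pi_{i,2j-1}$ and $\pi_{i,2j}$ are constants $\pi'$ and $\pi''$. The class contributes
\[
\pi'\sum_{i\in C:\,x_i\ge2j-1}(2\xi_{ij}-1)\ -\ \pi''\sum_{i\in C:\,x_i\ge2j}(2\xi_{ij}-1)
\]
to the difference. Both sums run over prefixes, so they have absolute value at most $1$. If $C$ is not low, then both run over all of $C$ and $\pi'=\pi''=1/K$, so the contribution is zero. By \eqref{eq:classes}, $\Pi\le T_1+O(1/k)$.

Fewer than $1/\varepsilon$ agents have $w_i(x_i)>\varepsilon W$. Their first $J$ levels receive at most $J/(\varepsilon k)=O(1/k)$ in total. Every other agent has $Q_i\ge(1-\varepsilon)W$, and hence $t_{ih}\le\pi_{ih}/(1-\varepsilon)$. The total payment is therefore at most
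\[
T_2+\frac\Pi{1-\varepsilon}+O(1/k)\le\frac1{1-\varepsilon}+O(1/k).
\]
Since $1/(1-\varepsilon)<1+2\varepsilon$, both claims hold for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $k'=\lfloor k/(1+2\varepsilon)\rfloor$ and $B'=k'/k$. Keep only the first $k'$ levels of each agent and use the budget $B'$. Costs range over $[0,1/k]=[0,B'/k']$, so this is an all-in instance. Scaling an optimal fractional solution of the original instance by $B'$ shows, by concavity, that the new fractional optimum is at least $B'\,\OPTk$.

Run \Round{} on the new instance, with money measured in units of $B'$. It is truthful and individually rational by Theorem~\ref{thm:myerson}, and it runs in polynomial time. For large $k$, Lemma~\ref{lem:round} bounds its payments by $(1+2\varepsilon)B'\le1$. By Lemmata~\ref{lem:halfratio} and~\ref{lem:round}, its ratio is at most
\[
\frac{(1+\varepsilon)\,\rho_{2k'}}{B'\,(1-2\varepsilon)(1-2/k')}.
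\]
By Lemma~\ref{lem:coef}(iii), this is below $17/9$ for a small enough absolute constant $\varepsilon$ and all large $k$.
\end{proof}

\section{A Mechanism for Divisible Agents}\label{sec:div}

As in~\cite{akmst}, we reduce the divisible model to the discrete one. Half-levels can now be bought directly, so no rounding is needed.

\begin{theorem}\label{thm:div}
The divisible agent model, with non-decreasing concave valuations and each agent affordable in full, admits a deterministic, truthful, individually rational, budget-feasible mechanism that has ratio $17/9$ and runs in polynomial time.
\end{theorem}

\begin{proof}
Let $L$ be a large integer constant and let $k=Ln$. Define a $k$-level instance by $v_i(j)=\bar v_i(j/k)$ and $c_i=\bar c_i/k$. Run \Half{} on it, buy the fraction $x_i/(2k)$ from agent $i$, and keep the payments. Each agent has the same utility as in the step instance. So truthfulness, individual rationality, budget-feasibility and the running time follow from Theorem~\ref{thm:myerson} and Lemmata~\ref{lem:greedy} and~\ref{lem:halfbudget}. By concavity, the value obtained is at least $V$.

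Round an optimal divisible solution up to multiples of $1/k$. This gives a $k$-level allocation of value at least $\OPTF$ and cost at most $1+n/k=1+1/L$. Dividing it by $1+1/L$ makes it feasible, so concavity gives $\OPTF\le(1+1/L)\OPTk$. By Lemma~\ref{lem:halfratio}, the ratio is at most
\[
\Big(1+\frac1L\Big)\frac{(1+\varepsilon)\rho_{2k}}{1-2/k}.
\]
Since $k\ge L$, Lemma~\ref{lem:coef}(iii) makes this less than $17/9$ for suitable absolute constants $\varepsilon$ and $L$.
\end{proof}

\section{Conclusion and Future Work}

When each agent is affordable in full, offering several levels of service helps the auctioneer. Two levels suffice for ratio $5/2$. Four suffice to beat every deterministic truthful mechanism for a single level, and sufficiently many give a ratio below $2$.

Several questions remain. We do not know whether a ratio below $1+\sqrt2$ is possible for $k=2$ or $k=3$, or which is the smallest $k$ that allows a ratio below $2$. Our results also do not cover markets that mix single-level and multi-level agents. Finally, the optimal ratio for divisible agents now lies in $[e/(e-1),\,17/9]$, for both linear and concave valuations. It would be interesting to know whether the large market ratio $e/(e-1)$ can be attained when individual agents are large.

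\end{document}
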